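# A short proof of Farkas-type results for fractional programming under a Slater-type condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Hodrea and Wanka characterized, by means of conjugate functions, the lower bounds λ of the ratio of a convex function to a positive concave function under finitely many convex constraints in $\mathbb{R}^n$. They assume a Slater-type condition and, for negative λ, upper semicontinuity of the denominator at the feasible points. We prove their results, including the epigraph forms, under the same hypotheses. The proof quotes no duality theorem, no formula for the conjugate of a sum and no result about polyhedra. It consists of discarding unnecessary constraints and then separating a point from a convex set once.

**Key Words.** Farkas-type results, fractional programming, conjugate functions, Slater condition, minimal subsystems

## 1 Introduction

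Let $X\subseteq\mathbb{R}^n$ be a convex set, let $f$ and the components of $h$ be convex functions, and let $g$ be concave and positive on the feasible set. Boţ, Hodrea and Wanka [2], extending [3], gave dual characterizations of the implication

$$x\in X,\ h(x)\leqq 0\ \Rightarrow\ \frac{f(x)}{g(x)}\ge\lambda .$$

Their main result has two parts: Theorem 3.3 of [2] for $\lambda\ge0$, and Theorem 4.6 of [2] for $\lambda<0$. Both assume a feasible point, lying in certain relative interiors, at which the non-affine constraints are strict. The second also assumes that $-g$ is lower semicontinuous at the feasible points. Sun, Long and Tang [12] later treated cone constraints under regularity conditions on epigraphs, again by conjugate duality.

The proof in [2] rests on three quoted theorems: strong Lagrange duality, the exact formula for the conjugate of a sum, and the biconjugate theorem (see [11, Theorems 28.2, 16.4 and 12.2]). The first is the delicate one, because the affine constraints need not be strictly satisfiable. Ordinary separation may then give the objective function the multiplier zero. The standard remedy is a special separation theorem for polyhedra, which needs a proof of its own; see [11, Theorem 20.2], [1, Proposition 1.5.7] and [5, Section 3].

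We replace this remedy by a few lines of linear algebra. Once the unnecessary constraints are discarded, the values of the remaining constraint map span the whole space, and this rules out the multiplier zero. An equation may then be treated as a pair of inequalities. Giving each function its own copy of the variable produces all the dual variables at the same time, and the three quoted theorems are no longer needed.

Several of the ideas used are old.

- The statements of Section 2 are classical or follow from classical results. In particular, Lemma 2.1 is the convex Farkas lemma (cf. [11, Theorems 21.2 and 28.2]), and its separation step is that of Fan, Glicksberg and Hoffman [8].
- Minimal inconsistent systems of linear inequalities appear in Fan [7]. Conforti, Di Summa and Zambelli [4] used them to prove the linear Farkas lemma (see also [13, Section 10]). This is the closest earlier argument known to us.
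- Splitting a linear dependence according to signs is the device in Radon's proof of Helly's theorem [10].
- Copying variables is the usual way from Lagrange to Fenchel duality (see [1]).
- As in [2], we clear the denominator following Dinkelbach [6], and for $\lambda<0$ we use affine minorants following Martínez-Legaz and Volle [9].

Our contribution is the use of Radon's device to exclude the multiplier zero, for which we know no earlier source, and the short proof that results.

Section 2 contains this argument and its formulation with conjugates. Sections 3 and 4 obtain the two parts of the main result by substitution. Section 5 treats a constant denominator.

## 2 Notations and preliminaries

We write $x\leqq y$ for the componentwise order. The symbols $\operatorname{ri}$, $\operatorname{co}$, $\operatorname{dom}$ and $\operatorname{epi}$ stand for relative interior, convex hull, effective domain and epigraph, and $\operatorname{coneco}(A)=\bigcup_{t\ge0}t\operatorname{co}(A)$. For a proper function $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ and a nonempty set $X\subseteq\mathbb{R}^n$, put

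$$f_X^*(p)=\sup_{x\in X}\{p^Tx-f(x)\},\qquad f^*=f^*_{\mathbb{R}^n},\qquad \sigma_X(p)=\sup_{x\in X}p^Tx .$$

As in [2], $0(+\infty)=+\infty$. Empty sums are zero. We call $x'$ a *Slater point* of $c=(c_1,\dots,c_k)^T$ if $c(x')\leqq0$ and $c_i(x')<0$ whenever $c_i$ is not affine.

Only two basic facts about a nonempty convex set $A\subseteq\mathbb{R}^d$ are quoted (see [11, Theorems 11.3, 6.2 and 6.3]).

**(S)** If $0\notin A$, there is $a\ne0$ such that $a^Tz\ge0$ for all $z\in A$.

**(R)** The set $\operatorname{ri}(A)$ is nonempty and dense in $A$.

**Lemma 2.1** Let $C\subseteq\mathbb{R}^d$ be convex, let $\varphi,c_1,\dots,c_k:C\to\mathbb{R}$ be convex, and let $c=(c_1,\dots,c_k)^T$ have a Slater point $x'\in\operatorname{ri}(C)$. If

$$x\in C,\ c(x)\leqq0\ \Rightarrow\ \varphi(x)\ge0, \tag{1}$$

then there is $q\geqq0$ such that $\varphi+q^Tc\ge0$ on $C$.

**Proof.** Discard constraints one at a time for as long as (1) stays true, and give each discarded constraint the multiplier zero. If none is left, we are done. We may therefore assume that $k\ge1$ and that no constraint can be discarded. For each $j$ there is then a point $x_j\in C$ with

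$$\varphi(x_j)<0\quad\text{and}\quad c_i(x_j)\le0\ \text{ for all } i\ne j. \tag{2}$$

*The vectors $c(x_1),\dots,c(x_k)$ form a basis of $\mathbb{R}^k$.* Otherwise there is a linear dependence among them with at least one positive coefficient. Let $J$ be the set of indices of the positive coefficients. After scaling, the dependence reads

$$w:=\sum_{j\in J}t_jc(x_j)=\sum_{j\notin J}t_jc(x_j),\qquad t\geqq0,\quad\sum_{j\in J}t_j=1 .$$

Each index $i$ is missing from one of the two sums representing $w$, so $w_i\le0$ by (2). By convexity, the point $x=\sum_{j\in J}t_jx_j\in C$ satisfies $c(x)\leqq w\leqq0$ and $\varphi(x)<0$. This contradicts (1).

Next, the set

$$A=\{(r,s)\in\mathbb{R}\times\mathbb{R}^k:\ \varphi(x)<r\text{ and }c(x)\leqq s\text{ for some }x\in C\}$$

is nonempty and convex, and $0\notin A$ by (1). By (S) there is $(q_0,q)\neq0$ with $q_0r+q^Ts\ge0$ on $A$. Increasing a coordinate never leads out of $A$, so $(q_0,q)\geqq0$. Taking $s=c(x)$ and letting $r\downarrow\varphi(x)$ gives

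$$q_0\varphi+q^Tc\ge0\quad\text{on }C. \tag{3}$$

Suppose that $q_0=0$. Evaluating (3) at $x'$ shows that $q_ic_i(x')=0$ for every $i$. Hence $q_i=0$ for all non-affine $c_i$, so $q^Tc$ is affine and vanishes at $x'$. For $x\in C$ and small $\varepsilon>0$, the point $x'-\varepsilon(x-x')$ belongs to $C$, and $q^Tc$ takes the value $-\varepsilon q^Tc(x)$ there. Thus (3) forces $q^Tc=0$ on $C$. Now $q$ is orthogonal to the basis above, so $(q_0,q)=0$, a contradiction.

Therefore $q_0>0$, and we divide (3) by $q_0$. $\square$

The next theorem expresses the lemma through conjugates. We allow $k=0$. We also allow $m=0$, in which case there are no constraints and $(q^Th)^*_X=\sigma_X$.

**Theorem 2.2** Let $X\subseteq\mathbb{R}^n$ be convex, let $h:\mathbb{R}^n\to\mathbb{R}^m$ have convex components, and let $f_1,\dots,f_k:\mathbb{R}^n\to\overline{\mathbb{R}}$ be proper and convex. Suppose that $h$ has a Slater point $x'\in\operatorname{ri}(X)\cap\bigcap_j\operatorname{ri}(\operatorname{dom}f_j)$. For $\alpha_1,\dots,\alpha_k>0$ and $(p,r)\in\mathbb{R}^n\times\mathbb{R}$, the following are equivalent:

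(a) $x\in X,\ h(x)\leqq0\ \Rightarrow\ \sum_j\alpha_jf_j(x)\ge p^Tx-r$;

(b) there are $u_1,\dots,u_k\in\mathbb{R}^n$ and $q\geqq0$ with

$$\sum_j\alpha_jf_j^*(u_j)+(q^Th)_X^*\Big(p-\sum_j\alpha_ju_j\Big)\le r .$$

**Proof.** On $C=X\times\operatorname{dom}f_1\times\dots\times\operatorname{dom}f_k$, consider the real-valued convex function

$$\varphi(x,y_1,\dots,y_k)=\sum_j\alpha_jf_j(y_j)-p^Tx+r .$$

The conjugates in (b) are suprema over independent variables, and none of them is $-\infty$. Hence the inequality in (b) says exactly that

$$\varphi(x,y_1,\dots,y_k)+q^Th(x)+\sum_j\alpha_ju_j^T(x-y_j)\ge0\quad\text{on }C. \tag{4}$$

"$\Rightarrow$" Apply Lemma 2.1 to $\varphi$ and the constraints

$$h(x)\leqq0,\qquad x-y_j\leqq0,\qquad y_j-x\leqq0\qquad(j=1,\dots,k),$$

which have the Slater point $(x',\dots,x')\in\operatorname{ri}(C)$. If $q$, $a_j$, $b_j$ are the respective multipliers, then (4) holds with $u_j=(a_j-b_j)/\alpha_j$.

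"$\Leftarrow$" Let $x\in X$ and $h(x)\leqq0$. If some $f_j(x)=+\infty$, there is nothing to prove. Otherwise put $y_1=\dots=y_k=x$ in (4). $\square$

Two familiar properties of conjugates follow at once, so we need not quote them.

**Corollary 2.3** Let $G:\mathbb{R}^n\to\overline{\mathbb{R}}$ be proper and convex. Then $\operatorname{dom}G^*\ne\emptyset$. If $G$ is lower semicontinuous at $x_0\in\operatorname{dom}G$, then

$$G(x_0)=\sup_{y^*\in\operatorname{dom}G^*}\{y^{*T}x_0-G^*(y^*)\}.$$

**Proof.** Suppose that $G\ge\beta\in\mathbb{R}$ on a convex set $B$ whose relative interior meets $\operatorname{ri}(\operatorname{dom}G)$. Theorem 2.2, with $X=B$, $m=0$ and the single function $G$, gives $y^*$ with $G^*(y^*)+\sigma_B(-y^*)\le-\beta$. This means that

$$y^{*T}x-G^*(y^*)\ge\beta\quad\text{for all }x\in B.$$

For the first claim, take $B=\{x'\}$ with $x'\in\operatorname{ri}(\operatorname{dom}G)$, and $\beta=G(x')$. For "$\le$" in the second, take any real $\beta<G(x_0)$ and an open ball $B$ around $x_0$ on which $G\ge\beta$. Both choices are admissible by (R). The inequality "$\ge$" follows from the definition of $G^*$. $\square$

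### General framework

From now on we work under the standing assumptions of [2]. The set $X\subseteq\mathbb{R}^n$ is nonempty and convex, the functions $f,-g:\mathbb{R}^n\to\overline{\mathbb{R}}$ are proper and convex, and $h:\mathbb{R}^n\to\mathbb{R}^m$, $m\geq1$, has convex components. The feasible set

$$F=\{x\in X:\ h(x)\leqq0\}$$

meets $\operatorname{dom}f$, and $g>0$ on $F$. Since $-g$ is proper, $g$ is finite on $F$. For $x\in F$ and $\lambda\in\mathbb{R}$ we therefore have

$$\frac{f(x)}{g(x)}\ge\lambda\quad\Leftrightarrow\quad f(x)+\lambda(-g)(x)\ge0. \tag{5}$$

The two constraint qualifications of [2], assumed only where stated, are

$(CQ)$ $\quad h$ has a Slater point in $\operatorname{ri}(\operatorname{dom}f)\cap\operatorname{ri}(\operatorname{dom}(-g))\cap\operatorname{ri}(X)$;

$(\widetilde{CQ})$ $\quad h$ has a Slater point in $\operatorname{ri}(\operatorname{dom}f)\cap\operatorname{ri}(X)$.

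The last lemma of this section is needed only for the epigraph forms. Put

$$K=\operatorname{coneco}\Big(\bigcup_{i=1}^m\operatorname{epi}(h_i^*)\Big)+\operatorname{epi}(\sigma_X).$$

**Lemma 2.4** A pair $(p,r)$ belongs to $\operatorname{epi}(f^*)+K$ if and only if there are $x^*\in\mathbb{R}^n$ and $q\geqq0$ with

$$f^*(x^*)+(q^Th)_X^*(p-x^*)\le r .$$

**Proof.** The sets $\operatorname{epi}(h_i^*)$ are convex, and they are nonempty by Corollary 2.3. The convex cone they generate thus consists of the sums $\sum_{q_i>0}q_i(u_i,s_i)$ with $q\geqq0$ and $(u_i,s_i)\in\operatorname{epi}(h_i^*)$. So $(p,r)\in K$ if and only if

$$\sum_{q_i>0}q_ih_i^*(u_i)+\sigma_X\Big(p-\sum_{q_i>0}q_iu_i\Big)\le r$$

for some $q\geqq0$ and some vectors $u_i$.

Fix $q$ and apply Theorem 2.2, without constraints, to the functions $h_i$ with weights $q_i>0$. Any point of $\operatorname{ri}(X)$ serves as $x'$. It shows that such $u_i$ exist if and only if $q^Th(x)\ge p^Tx-r$ on $X$, that is, $(q^Th)^*_X(p)\le r$. Hence $K=\bigcup_{q\geqq0}\operatorname{epi}((q^Th)_X^*)$. Adding $\operatorname{epi}(f^*)$ gives the claim. $\square$

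## 3 The case $\lambda\ge0$

The first part of the main result is now an instance of Theorem 2.2.

**Theorem 3.1** ([2, Theorem 3.3]) Let $\lambda\ge0$ and assume $(CQ)$. The following are equivalent:

(i) $x\in X,\ h(x)\leqq0\ \Rightarrow\ f(x)/g(x)\ge\lambda$;

(ii) there are $x^*,y^*\in\mathbb{R}^n$ and $q\geqq0$ with

$$f^*(x^*)+\lambda(-g)^*(y^*)+(q^Th)_X^*(-x^*-\lambda y^*)\le0. \tag{6}$$

**Proof.** Rewrite (i) by (5). For $\lambda>0$, apply Theorem 2.2 to $f$ and $-g$, with weights $1$ and $\lambda$ and with $(p,r)=(0,0)$.

For $\lambda=0$, apply it to $f$ alone. This shows that (i) holds if and only if $f^*(x^*)+(q^Th)_X^*(-x^*)\le0$ for some $x^*$ and $q\geqq0$. The latter is equivalent to (ii), because $0(-g)^*$ is non-negative and vanishes on $\operatorname{dom}((-g)^*)$, which is nonempty by Corollary 2.3. $\square$

The passage to epigraphs requires no constraint qualification.

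**Theorem 3.2** ([2, Theorem 3.5]) For $\lambda\ge0$, assertion (ii) of Theorem 3.1 holds if and only if

$$(0,0)\in\operatorname{epi}(f^*)+\lambda\operatorname{epi}((-g)^*)+K .$$

**Proof.** The displayed condition means that $-\lambda(y^*,s)\in\operatorname{epi}(f^*)+K$ for some $(y^*,s)\in\operatorname{epi}((-g)^*)$. By Lemma 2.4, this membership is equivalent to the existence of $x^*$ and $q\geqq0$ with

$$f^*(x^*)+\lambda s+(q^Th)_X^*(-x^*-\lambda y^*)\le0. \tag{7}$$

Since $\lambda\ge0$, (7) implies (6). Conversely, (6) forces $(-g)^*(y^*)$ to be finite, also for $\lambda=0$ because $0(+\infty)=+\infty$. It is then (7) with $s=(-g)^*(y^*)$. $\square$

## 4 The case $\lambda<0$

Here we apply Theorem 2.2 once for each $y^*\in\operatorname{dom}((-g)^*)$.

**Theorem 4.1** ([2, Theorem 4.6]) Let $\lambda<0$, assume $(\widetilde{CQ})$, and let $-g$ be lower semicontinuous at every point of $F$. The following are equivalent:

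(i) $x\in X,\ h(x)\leqq0\ \Rightarrow\ f(x)/g(x)\ge\lambda$;

(ii) for every $y^*\in\operatorname{dom}((-g)^*)$ there are $x^*\in\mathbb{R}^n$ and $q\geqq0$ satisfying (6).

**Proof.** By (5), assertion (i) says that $f\ge(-\lambda)(-g)$ on $F$. Since $-\lambda>0$, Corollary 2.3 shows that this holds if and only if, for every $y^*\in\operatorname{dom}((-g)^*)$,

$$f(x)\ge-\lambda\big(y^{*T}x-(-g)^*(y^*)\big)\quad\text{for all }x\in F.$$

Apply Theorem 2.2 to $f$ alone, with weight $1$ and $(p,r)=-\lambda\big(y^*,(-g)^*(y^*)\big)$. Its assertion (a) is the displayed condition, and its inequality (b) is (6). $\square$

**Remark** The semicontinuity hypothesis is the one imposed throughout Section 4 of [2]. As in the proof of Lemma 4.1 there, it refers to $-g$ as a function on $\mathbb{R}^n$.

**Theorem 4.2** ([2, Theorem 4.8]) For $\lambda<0$, assertion (ii) of Theorem 4.1 holds if and only if

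$$-\lambda\operatorname{epi}((-g)^*)\subseteq\operatorname{epi}(f^*)+K .$$

**Proof.** By Lemma 2.4, the inclusion says that for every $(y^*,s)\in\operatorname{epi}((-g)^*)$ there are $x^*$ and $q\geqq0$ satisfying (7). Since $\lambda<0$, it is enough to require this for the smallest value $s=(-g)^*(y^*)$, and that is assertion (ii). $\square$

The theorems of the alternative in [2, Corollaries 3.4 and 4.7] are restatements of Theorems 3.1 and 4.1, since (i) fails exactly when the system $x\in X$, $h(x)\leqq0$, $f(x)/g(x)<\lambda$ is solvable.

## 5 A special case

For $g\equiv1$ there is no need to distinguish the signs of λ, even in the proof.

**Theorem 5.1** ([2, Theorems 5.5 and 5.6]; [3] for $\lambda=0$) Let $\lambda\in\mathbb{R}$ and assume $(\widetilde{CQ})$. The following are equivalent:

(i) $f\ge\lambda$ on $F$;

(ii) $f^*(x^*)+(q^Th)_X^*(-x^*)\le-\lambda$ for some $x^*\in\mathbb{R}^n$ and $q\geqq0$;

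(iii) $(0,-\lambda)\in\operatorname{epi}(f^*)+K$.

**Proof.** Take $(p,r)=(0,-\lambda)$ in Theorem 2.2, applied to $f$ alone, and in Lemma 2.4. $\square$

## 6 Conclusions

We have proved the Farkas-type results of [2] under their original hypotheses, quoting only the facts (S) and (R). The work is done in Lemma 2.1. There, the points showing that no constraint can be discarded yield a basis, and this basis forces the multiplier of the objective function to be positive. The statements about conjugates and epigraphs follow by copying variables and substituting.
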